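\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Fbar}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Alarm-Funded Polynomial E-Processes and the Optimal Width\\
of Anytime-Valid Location Inference under Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zabolotnii (2026) built an e-process from a centered vector score with a
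second-moment bound. With four known central moments it narrows a confidence
sequence for location by $\sqrt{g_2}$, where $g_r$ is the variance reduction
coefficient of degree $r$. We improve both results under the same null
hypotheses and prove matching lower bounds. With moments known through an even
order $k$, the optimal half-widths are
$\sigma[2\{g_k\log\log n+g^\pm\log(1/\alpha)\}/n]^{1/2}$, where $g^\pm$ equals
$g_k$ at one endpoint and $g_{k-1}$ at the other. One exactly valid e-process
attains them to first order in probability, with no knowledge of higher
moments, which may be infinite. For $k=4$ and a fixed level, the width ratio
falls from 0.775 to 0.624 for Gamma(2) errors and from 1 to 0.548 for uniform
errors. The earlier ratio $\sqrt{g_2}$ needs only the variance. The fixed-level
gain is also attained by a variant whose coverage requires only a variance
bound and survives arbitrary misspecification of the nominal moments.
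\end{abstract}

\section{Introduction}

Side information about an error law can shorten a confidence sequence, and it
is natural to ask by how much. \citet{zab} gives a first answer for moment
information. His Theorem~1 turns a conditionally centered score with
second-moment bound $\Fbar$ into an e-process, by means of the envelope
$q(u)=1+u+u^2/2$. Against a mean shift $\delta b$, its best constant stake has
log-growth about $\delta^2J/2$, where $J=b^\top\Fbar^{-1}b$. For a location with
known variance, skewness $\gamma_3$ and excess kurtosis $\gamma_4$, his
Proposition~3 multiplies the first-order width by $\sqrt{g_2}$, where
$g_2=1-\gamma_3^2/(2+\gamma_4)$. He does not claim that either constant is
optimal.

We find the optimal constants. A sequential test pays $\log\log(1/\delta)$ to
discover the scale of an effect and $\log(1/\alpha)$ to certify it. Under a
moment null these two costs have different rates. If the true second-moment
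matrix is $\Sigma\preceq\Fbar$, Theorem~\ref{thm:general} gives the sample size
\[
 \frac{2}{\delta^2}\left\{\frac{\log\log(1/\delta)}{b^\top\Sigma^{-1}b}
 +\frac{\log(1/\alpha)}{2b^\top(\Sigma+\Fbar)^{-1}b}\right\}.
\]
When $\Sigma\prec\Fbar$, both denominators exceed $J$ and neither can be
increased. For location, Theorem~\ref{thm:location} shows that four known
moments give the width ratio $\sqrt{g_4}$ at a fixed level, and
$(\sqrt{g_3}+\sqrt{g_4})/2$ when $\log(1/\alpha)$ dominates $\log\log n$. Here
$g_4\leq g_3\leq g_2$. The theorem treats every even number of moments, and its
lower bounds apply to all confidence sequences.

Three devices are combined. An auxiliary statistic raises alarms, and capital
is divided among the alarms instead of among all scales. The bet placed after
an alarm is a positive polynomial that can use every known moment. The converse
uses a null process that changes its law as soon as the test becomes
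vulnerable.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:process}
defines the e-process, and Section~\ref{sec:growth} proves the general theorem.
Section~\ref{sec:location} treats location, tail bounds and misspecified
moments. Section~\ref{sec:results} evaluates the constants, and the remaining
sections describe the scope of the results.

\section{Relation to existing constructions and lower bounds}\label{sec:related}

\citet{larsson} describe the e-variables of constraint-generated nulls. Our
one-step factors belong to that class, so their validity is not new. The
envelope $q$ comes from \citet{catoni} and was made sequential by \citet{wang}.
The closest result on adaptation is that of \citet{rmt}. From a bound on a
moment of order above two, they obtain the half-width
$\sigma(2\log\log n/n)^{1/2}$ almost surely. They also repair a factor by a
small multiple of a higher power, as we do. Our widths go below theirs by
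exploiting moment equalities. Corollary~\ref{cor:robust} also reaches their
width, in probability, from a variance bound alone.

For a fixed alternative and $\alpha\to0$, sample sizes under moment constraints
are governed by a smallest relative entropy \citep{ajg,ar,ds}. \citet{sr} and
\citet{dbj} give related bounds on widths. Our $\log(1/\alpha)$ term is a local
counterpart of those results, and its least favorable laws use a remote atom in
the manner of \citet{bs}. The iterated-logarithm lower bound is due to
\citet{farrell}. \citet{ar} extend it to composite nulls, and \citet{chenli}
prove a version that counts scales, which we follow. What we add is the joint
law, with two different constants that add at first order, and a single
e-process attaining both.

Proposing an answer and then verifying it on fresh data is an established idea
in sequential design \citep{ks,karnin}. Our alarms are an e-process form of it.
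The coefficients $g_r$ are also classical. They express the Fisher information
contained in polynomials \citep{kagan} and the variance of the polynomial
maximization estimator \citep{kunchenko}. That estimator uses moments through
order $2r$, whereas our procedure is given only the first $k$.

\section{Alarm-funded e-processes}\label{sec:process}

Write $\Lambda(x)=\log\log x$ and $L=\log(1/\alpha)$, with $0<\alpha<1$. Define
checkpoints and scales by
\[
 n_1=16,\qquad n_{i+1}=\lceil n_i\{1+1/\Lambda(n_i)\}\rceil,\qquad
 h_i=\{2\Lambda(n_i)/n_i\}^{1/2}.
\]
Then $h_i\to0$ and $h_{i+1}/h_i\to1$. A \emph{monitor} is any real process
$\xi_t$ adapted to the filtration $(\cF_t)$. It raises an \emph{alarm} at
checkpoint $i$ if $n_i^{-1}\sum_{t\leq n_i}\xi_t\geq h_i$. Let $\ell_i$ count
the alarms at checkpoints $1,\ldots,i$. Put $\pi_i=1/\{\ell_i(\ell_i+1)\}$ if
there is an alarm at $i$, and $\pi_i=0$ otherwise.

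\begin{proposition}[Validity for every monitor]\label{prop:valid}
Let $E_{i,t}\geq0$ be $\cF_t$-measurable with
$\E(E_{i,t}\mid\cF_{t-1})\leq1$. Then
\begin{equation}\label{eq:process}
 M_n=1-\sum_{i:n_i<n}\pi_i+\sum_{i:n_i<n}\pi_i\prod_{t=n_i+1}^nE_{i,t}
\end{equation}
is a nonnegative supermartingale with $M_0=1$. So is any countable mixture of
such processes with fixed weights. Each ever reaches $1/\alpha$ with
probability at most $\alpha$.
\end{proposition}

\begin{proof}
Nonnegativity follows from $\sum_i\pi_i\leq1$. The increment $M_n-M_{n-1}$ is a
finite sum of the terms $E_{i,n}-1$ with nonnegative $\cF_{n-1}$-measurable
coefficients. Monotone convergence handles mixtures, and the last claim is the
inequality of \citet{ville}.
\end{proof}

The null of \citet{zab} for an adapted score $\phi_t\in\R^d$ and a predictable
matrix $\Fbar_t$ is
\begin{equation}\label{eq:null}
 \E(\phi_t\mid\cF_{t-1})=0,\qquad
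 \E(\phi_t\phi_t^\top\mid\cF_{t-1})\preceq\Fbar_t.
\end{equation}
We use the factors of his Proposition~2,
\begin{equation}\label{eq:factor}
 E_t(\lambda,c)=\frac{1+\lambda^\top\phi_t+c(\lambda^\top\phi_t)^2}
 {1+c\lambda^\top\Fbar_t\lambda},\qquad c>1/4.
\end{equation}
The numerator is at least $1-1/(4c)$, and under \eqref{eq:null} the factor has
conditional mean at most one. For rational $a_0,a\in\R^d$ and rational $c>1/4$,
form \eqref{eq:process} with $\xi_t=a_0^\top\phi_t$ and $E_{i,t}=E_t(h_ia,c)$.
Let $M^*$ be a mixture of all these processes with fixed positive weights. It
does not depend on $\alpha$ or on the alternative.

The benefit of \eqref{eq:process} is that few alarms precede the useful one.

\begin{lemma}[Few alarms]\label{lem:alarms}
Let $\delta\to0$ and let $i=i(\delta)$ satisfy $h_i\asymp\delta$. For each
$\delta$ let $(\xi_t^0,D_t)$ be i.i.d.\ pairs with $D_t\geq0$ and
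$\E D_t=O(\delta)$. Suppose that $\xi_t^0$ has a fixed law with mean zero and
variance below one. With probability tending to one,
$\ell_i\leq\Lambda(n_i)^2$ for all monitors with $|\xi_t-\xi_t^0|\leq D_t$. On
that event an alarm at $i$ has $\log(1/\pi_i)=o\{\Lambda(1/\delta)\}$.
\end{lemma}

\begin{proof}
Choose $v\in(0,1)$ with $v^2>\Var\xi_t^0$. By the law of the iterated logarithm
\citep{hw}, the number $N_0$ of indices $j$ with
$n_j^{-1}\sum_{t\leq n_j}\xi_t^0>vh_j$ is almost surely finite. Its law does not
depend on $\delta$. The averages of the $D_t$ form a reverse martingale, so they
all stay below $K\delta$ with probability $1-O(1/K)$.

On this event any other alarm $j\leq i$ has $(1-v)h_j\leq K\delta$. Since
$\Lambda(n_j)\geq1$, this forces $n_j\geq n_i/\{K'\Lambda(n_i)\}$ for a constant
$K'$. For $j<i$ we have $\log(n_{j+1}/n_j)\geq1/\{2\Lambda(n_i)\}$. Hence
\[
 \ell_i\leq N_0+1+2\Lambda(n_i)\log\{K'\Lambda(n_i)\}.
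\]
Let $\delta\to0$ and then $K\to\infty$. The last claim follows from
$\Lambda(n_i)\sim\Lambda(1/\delta)$.
\end{proof}

\section{Growth geometry and its limits}\label{sec:growth}

We need an expansion of the log-wealth that requires no third moment.

\begin{lemma}[Uniform quadratic approximation]\label{lem:growth}
Let $h\to0$ and $Nh^2\to\infty$. For each $h$ let $(U_t,W_t(\cdot),V_t)$ be
i.i.d., where $U_t$ has a fixed centered law with finite variance. Suppose that,
for a constant $c_0\in(0,1)$ and all $y$ in some index set,
\[
 1+hU_t+W_t(y)\geq c_0,\qquad |W_t(y)|\leq V_t,\qquad
 \E\min(V_t,V_t^2)=o(h^2).
\]
Then, uniformly in $y$,
\[
 \sum_{t\leq N}\log\{1+hU_t+W_t(y)\}
 =\sum_{t\leq N}W_t(y)-\tfrac12Nh^2\E U_1^2+o_P(Nh^2).
\]
For a single deterministic $y$, also $\sum_tW_t(y)=N\E W_1(y)+o_P(Nh^2)$.
\end{lemma}

\begin{proof}
Put $\Psi(x)=x-\log(1+x)$ for $x\geq c_0-1$, and continue it to the left along
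its tangent. Then $|\Psi'(x)|\leq C\min(|x|,1)$. Treating $V\leq1$ and $V>1$
separately gives
\[
 |\Psi(hU+W(y))-\Psi(hU)|\leq C\{h|U|V\one_{V\leq1}+\min(V,V^2)\}.
\]
The right side is free of $y$ and has mean $o(h^2)$ by Cauchy--Schwarz. Dominated
convergence gives $\E|\Psi(hU)-h^2U^2/2|=o(h^2)$. The first claim now follows
from Markov's inequality, the law of large numbers for $U_t^2$, and
$h\sum_tU_t=O_P(h\sqrt N)=o_P(Nh^2)$. For the second, the sum of
$W_t\one_{V_t\leq1}$ has variance $o(Nh^2)$, and the sum of $W_t\one_{V_t>1}$
has $L^1$ norm $o(Nh^2)$.
\end{proof}

For the converse, let $\cN$ be a set of laws. A \emph{level-$\alpha$ test} of
$\cN$ is a stopping time $\tau$ of the observations with
$\Pp(\tau<\infty)\leq\alpha$ whenever all one-step conditional laws lie in $\cN$.
We use the same symbol for a law and for i.i.d.\ sampling from it. Given
alternatives $Q_\delta$, say that laws $R_\delta$ have \emph{cost at most $K$}
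if, for small $\delta$,
\begin{equation}\label{eq:cost}
 R_\delta\geq(1-\kappa_\delta\delta^2)(1+\delta v_\delta)Q_\delta,\qquad
 \limsup_{\delta\to0}(\E_{Q_\delta}v_\delta^2+2\kappa_\delta)\leq K.
\end{equation}
Here $\kappa_\delta\geq0$, and the functions $v_\delta$ are uniformly bounded
with $\E_{Q_\delta}v_\delta=0$.

\begin{lemma}[The two costs add]\label{lem:lower}
Let $0<\eta<1$, and let $R_\delta\in\cN$ have cost at most $K_1>0$.
\begin{enumerate}
\item[(a)] If $\delta,\alpha\to0$, any level-$\alpha$ tests satisfy
$Q_\delta\{\tau\leq2(1-\eta)L/(K_1\delta^2)\}\to0$.
\item[(b)] Suppose also that one fixed law $R_0\in\cN$ has cost at most $K_0>0$.
For each integer $H$ take scales $\delta_{H+1},\ldots,\delta_{2H}$ with
$\delta_j^2\leq2\delta_{j-1}^2/H$, a level $\alpha$, and a level-$\alpha$ test
$\tau$. As $H\to\infty$, let $\delta_{H+1}\to0$, and let $\alpha$ be constant or
tend to zero. Then
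\[
 \limsup_{H\to\infty}\frac1H\sum_{j=H+1}^{2H}
 Q_{\delta_j}\left\{\tau\leq\frac{2(1-\eta)}{\delta_j^2}
 \Bigl(\frac{\log H}{K_0}+\frac{L}{K_1}\Bigr)\right\}\leq\lim\alpha.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\gamma=\eta/4$. Under \eqref{eq:cost}, the function
$Z=-\log\{(1-\kappa_\delta\delta^2)(1+\delta v_\delta)\}$ is uniformly
$O(\delta)$ and has $Q_\delta$-mean at most $\{K/2+o(1)\}\delta^2$. Let an event
$A$ depend on at most $2(1-3\gamma)y/(K\delta^2)$ observations. Splitting on
$\sum_tZ_t\leq(1-2\gamma)y$ and using Chebyshev's inequality gives, for small
$\delta$ and uniformly in $A$,
\begin{equation}\label{eq:change}
 Q_\delta(A)\leq e^{(1-2\gamma)y}R_\delta(A)+O(1/y).
\end{equation}
Taking $y=L$ proves (a).

For (b), let $N_j=\lfloor2(1-3\gamma)\log H/(K_0\delta_j^2)\rfloor$. If
$\alpha\to0$, put $N_j'=\lfloor2(1-3\gamma)L/(K_1\delta_j^2)\rfloor$ and
$z=\alpha^{1-\gamma}$. If $\alpha$ is constant, put $N_j'=0$ and $z=1$. For large
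$H$, the $j$th event in (b) is contained in $A_j=\{\tau\leq N_j+N_j'\}$.

Let $Y_j$ be the probability of $A_j$ when the first $N_j$ observations are held
fixed and the later ones are drawn from $R_{\delta_j}$. Let $B_j$ be the event
that $j$ is the first index with $Y_j\geq z$. It is determined at time $N_j$.
Consider the process that samples from $R_0$ and, if $B_j$ occurs, from
$R_{\delta_j}$ after time $N_j$. Its conditional laws lie in $\cN$, so
\[
 z\sum_jR_0(B_j)\leq\alpha.
\]
We cover $A_j$ by three events.

First, \eqref{eq:change} with $y=\log H$ gives
$Q_{\delta_j}(B_j)\leq H^{1-2\gamma}R_0(B_j)+o(1)$. The average over $j$ tends
to zero.

Second, $\bigcup_{i<j}B_i$ is empty or is determined at time $N_{j-1}$. The
relative entropy of $Q_{\delta_j}$ to $R_0$ up to that time is
$O(N_{j-1}\delta_j^2)=O(\log H/H)$. By Pinsker's inequality the union has
$Q_{\delta_j}$-probability at most $\alpha/z+o(1)$.

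Third, $A_j\cap\{Y_j<z\}$ is empty if $\alpha$ is constant. Otherwise apply
\eqref{eq:change} with $y=L$ to the last $N_j'$ observations. The event has
probability at most $\alpha^{-(1-2\gamma)}z+o(1)=o(1)$.

All estimates are uniform in $j$, and $\alpha/z\to\lim\alpha$.
\end{proof}

Now take $\Fbar_t=\Fbar$. A \emph{local path} is a family of laws $Q_\delta$ of
vectors $\phi^\delta$, for small $\delta\geq0$, that can be coupled so that
\[
 \E|\phi^\delta-\phi^0|=O(\delta),\qquad \E|\phi^\delta-\phi^0|^2\to0,\qquad
 \E\phi^\delta=\delta b+o(\delta).
\]
We assume $b\neq0$ and $0\prec\Sigma=\E\phi^0\phi^{0\top}\preceq\Fbar$. Define
\[
 J_0=b^\top\Sigma^{-1}b,\qquad J_1=2b^\top(\Sigma+\Fbar)^{-1}b,\qquad
 T(\delta,\alpha)=\frac2{\delta^2}
 \Bigl\{\frac{\Lambda(1/\delta)}{J_0}+\frac L{J_1}\Bigr\}.
\]

\begin{theorem}[Optimal e-process under a second-moment bound]\label{thm:general}
The process $M^*$ is a nonnegative supermartingale under \eqref{eq:null}. Fix a
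local path and $0<\eta<1$.
\begin{enumerate}
\item[(a)] For any levels $\alpha=\alpha(\delta)$ and
$n=\lceil(1+\eta)T(\delta,\alpha)\rceil$, we have
$Q_\delta(M_n^*\geq1/\alpha)\to1$ as $\delta\to0$.
\item[(b)] If $\Sigma\prec\Fbar$ and $\delta,\alpha\to0$, any level-$\alpha$
tests of \eqref{eq:null} satisfy
$Q_\delta\{\tau\leq2(1-\eta)L/(J_1\delta^2)\}\to0$.
\item[(c)] If $\Sigma\prec\Fbar$ or $\Sigma=\Fbar$, there is a local path with
the same $Q_0$ and $b$ along which any tests $\tau_H$ of levels $\alpha_H$,
constant or tending to zero, satisfy
\[
 \limsup_{H\to\infty}\frac1H\sum_{j=H+1}^{2H}
 Q_{\delta_j}\{\tau_H\leq(1-\eta)T(\delta_j,\alpha_H)\}\leq\lim\alpha_H,
 \qquad\delta_j=j^{-j}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Validity is Proposition~\ref{prop:valid}.

(a) Choose $\beta>0$ with $J_0/(1+\eta/2)<\beta^2<J_0$, and $i=i(\delta)$ with
$h=h_i\sim\beta\delta$. Then $n_i\sim2\Lambda(1/\delta)/(\beta\delta)^2$. There
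is a rational $a_0$ with $a_0^\top\Sigma a_0<1$ and $a_0^\top b>\beta$. The
average of its monitor at time $n_i$ is $\delta a_0^\top b+o_P(\delta)$, so an
alarm occurs at $i$ with probability tending to one. Lemma~\ref{lem:alarms}
applies with $D_t=|a_0||\phi_t^\delta-\phi_t^0|$. The remaining $N=n-n_i$
observations satisfy
\begin{equation}\label{eq:time}
 N\delta^2/2\geq\eta\Lambda(1/\delta)/(2J_0)+(1+\eta)L/J_1.
\end{equation}

Apply Lemma~\ref{lem:growth} to the numerator of $E_t(ha,c)$, with
\[
 U=a^\top\phi^0,\qquad
 W=ha^\top(\phi^\delta-\phi^0)+ch^2(a^\top\phi^\delta)^2.
\]
The function $\omega(x)=\min(|x|,x^2)$ obeys
$\omega(x+y)\leq4\omega(x)+4\omega(y)$. The first term of $W$ has second moment
$o(h^2)$. The second has $\omega$-mean $o(h^2)$ because
$(a^\top\phi^\delta)^2$ is uniformly integrable. Thus $\E\omega(W)=o(h^2)$.
Writing $\tilde a=\beta a$ and including the denominator,
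\begin{equation}\label{eq:rate}
 \frac1{N\delta^2}\sum_{t=n_i+1}^n\log E_t(ha,c)\ \xrightarrow{P}\
 \tilde a^\top b-\tilde a^\top\{(\tfrac12-c)\Sigma+c\Fbar\}\tilde a.
\end{equation}
At $c=1/4$ and $\tilde a=2(\Sigma+\Fbar)^{-1}b$ the right side equals $J_1/2$.
Fix rational $a$ and $c>1/4$ for which it exceeds $J_1/\{2(1+\eta)\}$. By
\eqref{eq:time}, with probability tending to one the sum is at least
$L+c'\Lambda(1/\delta)$ for a constant $c'>0$. The mixture weight and $\pi_i$
reduce the logarithm by only $o\{\Lambda(1/\delta)\}$.

(b) Let $\chi$ be radial clipping at a large radius, and put
\[
 \tilde\phi_\delta=\Cov_{Q_\delta}\{\chi(\phi),\phi\}^{-1}
 \{\chi(\phi)-\E_{Q_\delta}\chi(\phi)\}.
\]
For small $\delta$ these functions are uniformly bounded and centered, and
$\E_{Q_\delta}\tilde\phi_\delta\phi^\top$ is the identity. Their covariance tends
to $\Sigma^{-1}$ as $\delta\to0$ and then the radius tends to infinity. Let
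$D=\Fbar-\Sigma$, $y=D(\Sigma+\Fbar)^{-1}b$ and $\kappa>y^\top D^{-1}y$. With
$\Delta_x$ the point mass at $x$, define
\begin{gather*}
 R_\delta=(1-\kappa\delta^2)(1+\delta v_\delta)Q_\delta+\kappa\delta^2\Delta_x,\\
 v_\delta=(y-\E\phi^\delta/\delta)^\top\tilde\phi_\delta,\qquad
 x=-(1-\kappa\delta^2)y/(\kappa\delta).
\end{gather*}
The tilted law has mean $\delta y$, so $R_\delta$ has mean zero. Its second
moment tends to $\Sigma+yy^\top/\kappa\prec\Fbar$, so it is a null law for small
$\delta$. Its cost can be made arbitrarily close to
\[
 (b-y)^\top\Sigma^{-1}(b-y)+2y^\top D^{-1}y=J_1,
\]
where we used $b-y=2\Sigma(\Sigma+\Fbar)^{-1}b$. Apply
Lemma~\ref{lem:lower}(a) with $\eta/2$.

(c) Take $Q_\delta=(1+\delta b^\top\tilde\phi_0)Q_0$. It has mean $\delta b$, and
$|Q_\delta-Q_0|\leq C\delta Q_0$, so maximal coupling shows that it is a local
path. For a large clipping radius, the null law $Q_0$ has cost arbitrarily close
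to $J_0$. Use the laws $R_\delta$ from (b) if $\Sigma\prec\Fbar$. If
$\Sigma=\Fbar$, then $J_1=J_0$ and we use $R_\delta=Q_0$. Since
$\Lambda(j^j)\sim\log H$ uniformly in $j$, Lemma~\ref{lem:lower}(b) with $\eta/2$
finishes the proof.
\end{proof}

Setting $c=1/2$ in \eqref{eq:rate} recovers the envelope's best rate $J/2$. We
always have $J\leq J_1\leq J_0$, with strict inequalities if $\Sigma\prec\Fbar$.
For example, $\Fbar=3\Sigma$ gives $J_0=3J$ and $J_1=3J/2$.

\section{Moment-adaptive location inference}\label{sec:location}

Fix an even $k\geq2$ and moments $\mu_0=1$, $\mu_1=0$,
$\mu_2=\sigma^2,\ldots,\mu_k$. Let $\cN_m$ be the set of laws with
$\E(X-m)^r=\mu_r$ for $r\leq k$. A level-$\alpha$ confidence sequence must cover
$m$ at all times, with probability at least $1-\alpha$, whenever the conditional
laws of the $X_t$ lie in $\cN_m$.

Widths are evaluated for $X_t=m_0+\eps_t$, with i.i.d.\ errors from a law
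$P\in\cN_0$ having at least $k+1$ support points. For $1\leq r\leq k$ with
$\E\eps^{2r}<\infty$, let $\psi_r$ be the orthonormal polynomial of degree $r$
for $P$, with positive leading coefficient, and put $c_r=\E\psi_r'(\eps)$. If
$\E\eps^{2r}=\infty$, put $c_r=0$ and omit $\psi_r$ from all sums. Define
\begin{equation}\label{eq:info}
 I_r=\sum_{j=1}^rc_j^2=\sup_{\deg f\leq r}\{2\E f'(\eps)-\Var f(\eps)\},
 \qquad g_r=\frac1{\sigma^2I_r}.
\end{equation}
The second equality follows by expanding any $f$ of finite variance in the
$\psi_j$. We have $g_1=1$, and $g_2=1-\gamma_3^2/(2+\gamma_4)$ when the fourth
moment is finite. For a side $s=\pm1$ put
\[
 k^s=\begin{cases}k-1,&sc_k>0,\\k,&sc_k\leq0,\end{cases}\qquad
 I^s=I_{k^s},\qquad g^s=g_{k^s},
\]
and
\[
 w_n^s=\sigma\Bigl[\frac2n\{g_k\Lambda(n)+g^sL\}\Bigr]^{1/2}.
\]

The procedure uses only $\mu_2,\ldots,\mu_k$. Let $\mathcal D$ be the set of
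nonzero rational combinations of the polynomials $x^r-\mu_r$, $1\leq r\leq k$.
For $f\in\mathcal D$ of degree $j<k$, let $C_f$ be the sum of its absolute
coefficients and put $\zeta_h=(4C_fh)^{k/j}$. For $f$ of degree $k$, require a
positive leading coefficient and put $\zeta_h=0$. Set
\begin{equation}\label{eq:poly}
 e_{f,h}(x)=1+hf(x)+\zeta_h(x^k-\mu_k).
\end{equation}
Then $e_{f,h}(X-m)$ has mean one on $\cN_m$. For small $h$ it is at least $1/2$
everywhere. This is clear if $j=k$. If $j<k$, use $|f(x)|\leq C_f(1+|x|^j)$ and
$u\leq1/4+(4u)^{k/j}$ for $u\geq0$, which give
$e_{f,h}\geq3/4-C_fh-\zeta_h\mu_k$. Whenever $\inf e_{f,h}<1/2$, replace the
factor by one.

Let $M_n(m)$ be a mixture, with fixed positive weights, of two families:
\begin{enumerate}
\item[(i)] the processes \eqref{eq:process} with $\xi_t=f_0(X_t-m)$ and
$E_{i,t}=e_{f,h_i}(X_t-m)$, for all $f_0\in\mathcal D$ and all permitted $f$;
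\item[(ii)] the products
$\prod_{t\leq n}q\{\lambda(X_t-m)\}/(1+\lambda^2\sigma^2/2)$, for
$\lambda=\pm2^{-r}$ and $r\geq1$, with weights $1/\{4r(r+1)\}$.
\end{enumerate}
Put $C_n=\{m:\max_{t\leq n}M_t(m)<1/\alpha\}$. Every factor has a nonnegative
coefficient of $x^k$, so validity persists if $\mu_k$ is only an upper bound. For
$k=4$ this is exactly the class \eqref{eq:null} for the two-component score of
\citet{zab}.

\begin{theorem}[Optimal width under known moments]\label{thm:location}
The sets $C_n$ form a level-$\alpha$ confidence sequence. Fix $P$ as above and
$0<\eta<1$.
\begin{enumerate}
\item[(a)] If $n\to\infty$ and $L=o(n)$, then with probability tending to one
\[
 C_n\subset[m_0-(1+\eta)w_n^-,\ m_0+(1+\eta)w_n^+].
\]
\item[(b)] If also $\alpha\to0$, any level-$\alpha$ confidence sequences contain
both points $m_0+s(1-\eta)\sigma(2g^sL/n)^{1/2}$ at time $n$, with probability
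tending to one.
\item[(c)] There are laws $Q_\theta\in\cN_\theta$ with
$\sup|dQ_\theta/dP-1|=O(|\theta|)$ and the following property. Let $\alpha_H$ be
constant, or tend to zero with $\log(1/\alpha_H)=o(H^H)$. For every sufficiently
small $\theta_0>0$, either side $s$, and any level-$\alpha_H$ confidence
sequences $C'$,
\[
 \limsup_{H\to\infty}\frac1H\sum_{j=H+1}^{2H}\frac1{2\theta_0}
 \int_{-\theta_0}^{\theta_0}
 Q_\theta\{\theta+s(1-\eta)w^s_{j^j}\notin C'_{j^j}\}\,d\theta\leq\lim\alpha_H.
\]
\end{enumerate}
\end{theorem}

The constants of $Q_\theta$ converge to those of $P$ as $\theta\to0$, because the
finite moments converge and $I^s=I_{k-1}+\max(-sc_k,0)^2$. A procedure that
improved either half-width in (a) by a fixed factor at all laws near $P$ would
therefore make the left side of (c) equal to one for small $\eta$. So no such
procedure exists, whatever the relative sizes of $L$ and $\Lambda(n)$.

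\begin{proof}
Coverage follows from Proposition~\ref{prop:valid} and the validity of
\eqref{eq:factor}. Take $m_0=0$ and fix $s$. For (a), put
$\delta=(1+\eta)w_n^s$. Then $\delta\to0$, and for large $n$
\[
 n\delta^2/2\geq(1+\eta)\{\Lambda(1/\delta)/I_k+L/I^s\}.
\]
We must reject all candidates $m=sy$ with $y\geq\delta$.

\emph{Step 1: distant candidates.} Catoni's influence function is odd,
nondecreasing and equal to $\log q$ on $[0,\infty)$. It lies between
$-\log q(-u)$ and $\log q(u)$, because $q(u)q(-u)\geq1$. Hence
$\log q(u)\geq u_0-u_0^2/2$ whenever $u\geq u_0$. Choose
$2^{-r}\in(\delta/2,\delta]$ and $\lambda=-s2^{-r}$, and use
$u_0=2^{-r}(A\delta-s\eps_t)$. For all $y\geq A\delta$ simultaneously, the product
in (ii) has logarithm at least $n\delta^2\{A/2-\sigma^2+o_P(1)\}$. Rejection
requires only $L+\log\{4r(r+1)\}=O(n\delta^2)$, so a large constant $A$ suffices.

\emph{Step 2: an alarm for all nearby candidates.} Choose $\beta>0$ with
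$I_k/(1+\eta/2)<\beta^2<I_k$, and $i$ with $h=h_i\sim\beta\delta$. Then
$N=n-n_i$ satisfies \eqref{eq:time} with $(I_k,I^s)$ in place of $(J_0,J_1)$. By
\eqref{eq:info}, some $f_0\in\mathcal D$ has $\Var f_0(\eps)<1$ and
$-s\E f_0'(\eps)>\beta$. Uniformly in $y\in[\delta,A\delta]$, Taylor expansion gives
\[
 n_i^{-1}\sum_{t\leq n_i}f_0(\eps_t-sy)=-sy\,\E f_0'(\eps)+o_P(\delta).
\]
So all these candidates raise an alarm at $i$ with probability tending to one.
Lemma~\ref{lem:alarms} applies to all of them, with
$D_t=C\delta(1+|\eps_t|)^k$.

\emph{Step 3: growth after the alarm.} Choose $f\in\mathcal D$ such that
$\beta f$ is close to $-s\sum_{r\leq k^s}c_r\psi_r$ and has the same degree $j$.
If $j=k$, then $sc_k<0$, so the leading coefficient is positive and $f$ is
permitted. We apply Lemma~\ref{lem:growth} on $0\leq y\leq A\delta$, with
\[
 U=f(\eps),\qquad
 W(y)=h\{f(\eps-sy)-f(\eps)\}+\zeta_h\{(\eps-sy)^k-\mu_k\}.
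\]
Put $Z=(1+|\eps|)^j$ and $a=k/j$. Both $Z^2$ and $Z^a$ are integrable, and
\[
 |W(y)|\leq C\{h^2Z+\one_{j<k}(hZ)^a\}.
\]
Clearly $\E\omega(h^2Z)=O(h^4)$. If $j<k$, then $a>1$ and
$h^{-2}\omega\{(hZ)^a\}\to0$ pointwise. This ratio is at most $Z^2$ if $a\leq2$,
and at most $Z^a$ if $a\geq2$ and $h\leq1$. Dominated convergence verifies the
hypothesis of the lemma.

Since $\E W(0)=0$, the lemma gives $\sum_tW_t(0)=o_P(N\delta^2)$. Since
$\zeta_h=o(h)$, we also have
$|W(y)-W(0)+shyf'(\eps)|\leq o(\delta^2)(1+|\eps|)^k$. Therefore, uniformly in $y$,
\[
 \sum_{t=n_i+1}^n\log e_{f,h}(\eps_t-sy)
 =N\{-shy\,\E f'(\eps)-\tfrac12h^2\Var f(\eps)+o_P(\delta^2)\}.
\]
The main term increases with $y$. At $y=\delta$, its ratio to $N\delta^2$ has a
limit as close to $I^s/2$ as we wish. By \eqref{eq:time}, with probability
tending to one the sum exceeds $L+c'\Lambda(1/\delta)$ throughout
$[\delta,A\delta]$, for some $c'>0$. The weights cost only
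$o\{\Lambda(1/\delta)\}$, which proves (a).

\emph{Step 4: bounded tilts.} For $y\in\R^k$, let $\Phi(y)$ be the infimum of
$\E u(\eps)^2$ over bounded centered $u$ with $\E u(\eps)\eps^r=y_r$ for
$1\leq r\leq k$. Every $y$ is feasible, since otherwise a nonconstant polynomial
of degree at most $k$ would be constant on the support of $P$. Let $u_r$ be
feasible for the $r$th unit vector $\mathbf e_r$.

For any integrable $f$ we have $\sup_u(2\E uf-\E u^2)=\Var f\in[0,\infty]$. The
upper bound is Cauchy--Schwarz, and centered truncations of $f$ approach it. The
function $\Phi$ is finite and convex, so it equals its biconjugate:
\[
 \Phi(y)=\sup_{a\in\R^k}\Bigl\{2a^\top y-\Var\sum_ra_r\eps^r\Bigr\}.
\]
With $\dot\mu=(r\mu_{r-1})_{r=1}^k$, this gives $\Phi(\pm\dot\mu)=I_k$. If
$sc_k\leq0$, put $t_*=0$. Otherwise let $t_*>0$ be $sc_k$ divided by the leading
coefficient of $\psi_k$, which cancels the contribution of $\psi_k$. In both
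cases $\Phi(s\dot\mu-t_*\mathbf e_k)=I^s$. Choose $u$ feasible for $\dot\mu$ and
$v$ feasible for $s\dot\mu-t_*\mathbf e_k$, with
\[
 \E u^2<K_0:=I_k/(1-\eta),\qquad \E v^2<K_1:=I^s/(1-\eta).
\]

\emph{Step 5: least favorable laws.} For small $|\theta|$ define
$Q_\theta=\rho_\theta P$, where
\[
 \rho_\theta=1+\theta u+\sum_{r=1}^k
 \{\E(\eps+\theta)^r-\mu_r-\theta r\mu_{r-1}\}u_r.
\]
Its first $k$ moments are those of $\eps+\theta$, so $Q_\theta\in\cN_\theta$. Fix
a small $m$ and consider the alternatives $Q_\theta$ with $\theta=m-s\delta$. We
have $\rho_m/\rho_\theta=1+\delta\{su+O(|m|+\delta)\}$ uniformly. Thus the fixed
null law $Q_m$ has cost at most $K_0$.

Next put $x=1/\delta$, $\nu=t_*\delta x^{-k}$ and
\[
 R_\delta=(1-\nu)(\rho_\theta+\delta\tilde v)P+\nu\Delta_x,
\]
with $\tilde v$ bounded and centered under $P$. This law belongs to $\cN_m$ if,
for $1\leq r\leq k$,
\[
 \E\tilde v\eps^r=\frac1\delta
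 \Bigl\{\frac{\E(\eps+m)^r-\nu x^r}{1-\nu}-\E(\eps+\theta)^r\Bigr\}
 =sr\mu_{r-1}-t_*\one_{r=k}+O(|m|+\delta).
\]
Adding multiples of the $u_r$ to $v$ gives a solution
$\tilde v=v+O(|m|+\delta)$. Now \eqref{eq:cost} holds with
$v_\delta=\tilde v/\rho_\theta$ and $\kappa_\delta=\nu/\delta^2\to0$. So
$R_\delta$ has cost at most $K_1$ for all small $|m|$.

The same estimates hold with $\theta=0$ fixed and $m=s\delta$. The proof of
Lemma~\ref{lem:lower}(a) allows $\cN$ to vary with $\delta$. Applying it to the
first time at which $m$ is excluded proves (b).

For (c), put $\delta_j=(1-\eta)w^s_{j^j}$. These scales meet the conditions of
Lemma~\ref{lem:lower}(b) for large $H$, and $\Lambda(j^j)\sim\log H$. That lemma,
with $\eta/2$, gives for each small $m$
\[
 \limsup_{H\to\infty}\frac1H\sum_jQ_{m-s\delta_j}(m\notin C'_{j^j})
 \leq\lim\alpha_H.
\]
Average over $|m|\leq\theta_0$ and use the reverse Fatou lemma. Substituting
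$\theta=m-s\delta_j$ moves the range of integration by $\delta_j\to0$, which
proves (c).
\end{proof}

\subsection{The effect of a tail bound}

One endpoint loses a degree because a remote atom can raise the $k$th moment but
cannot lower it. A tail bound prevents this if its order exceeds $2k$, and does
not if its order is below $2k$.

\begin{proposition}[Threshold at order $2k$]\label{prop:tail}
Add the constraint $\E|X-m|^p\leq K$ to $\cN_m$, and suppose that
$\E|\eps|^p<K$. If $p>2k$, Theorem~\ref{thm:location} holds for an enlarged
mixture with $g^+=g^-=g_k$. If $k<p<2k$, it holds with unchanged constants.
\end{proposition}

\begin{proof}
Let $p>2k$. For every $f\in\mathcal D$ of degree $k$, include the factor
$1+hf(x)+(4C_fh)^{p/k}(|x|^p-K)$, again replaced by one unless it is at least
$1/2$. Its null mean is at most one. Step~3 applies with $k^s=k$ and $a=p/k$.
The only changes are that $\E W(0)=O(h^{p/k})=o(h^2)$ and that the Taylor
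remainder involves $(1+|\eps|)^p$. In Steps~4 and~5 take $t_*=0$. The resulting
densities are uniformly close to one, so the laws obey the new constraint.

If $k<p<2k$, use $x=\delta^{-\gamma}$ in Step~5, with $1/k<\gamma<1/(p-k)$. Then
$\nu=o(\delta^2)$, $\nu x^r=o(\delta)$ for $r<k$, and $\nu x^p\to0$. The errors
$O(|m|+\delta)$ become $O(|m|)+o(1)$, and both lower bounds persist.
\end{proof}

\subsection{Exact coverage under moment misspecification}

Proposition~\ref{prop:valid} asks nothing of the monitor, so doubtful information
can safely be placed there. Let $\bar\sigma^2$ be a variance bound. Let
$\tilde\mu_1=0$, and let $\tilde\mu_2,\ldots,\tilde\mu_k$ be nominal values chosen
before the stream is observed. Build the monitors from these values. In family
(i), use the factors $E_t(h_ia,c)$ of \eqref{eq:factor}, with $\phi_t=X_t-m$,
$\Fbar=\bar\sigma^2$ and rational $a,c$. In family (ii), use $\bar\sigma^2$ in
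place of $\sigma^2$.

\begin{corollary}[Moments needed only for efficiency]\label{cor:robust}
Whatever the nominal values, the resulting confidence sequence has level
$\alpha$ for every process with constant conditional mean and conditional
variance at most $\bar\sigma^2$. Let $1\leq r\leq k$. Suppose that the errors are
i.i.d.\ with variance $\sigma^2\leq\bar\sigma^2$, a finite $r$th moment and at
least $r+1$ support points. If $L=o(n)$, the inclusion in
Theorem~\ref{thm:location}(a) holds with both half-widths replaced by
\[
 \tilde w_n=\Bigl[\frac2n\Bigl\{\sigma^2g_r\Lambda(n)
 +\frac{\sigma^2+\bar\sigma^2}2L\Bigr\}\Bigr]^{1/2},
\]
provided that $\tilde\mu_j-\E\eps^j=o_P(\tilde w_n)$ for $j\leq r$.
\end{corollary}

\begin{proof}
Coverage follows as before. Take $\delta=(1+\eta)\tilde w_n$. Step~1 holds with
$\bar\sigma^2$. Step~2 holds with $r$ in place of $k$: the nominal values shift
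the monitor by $o_P(\delta)$, which is absorbed by adding $\delta$ to $D_t$. In
Step~3 use $U=a\eps$ and $W(y)=-shay+ch^2a^2(\eps-sy)^2$. Then
$|W(y)|\leq Ch^2(1+\eps^2)$, so Lemma~\ref{lem:growth} applies. Uniformly in $y$,
the log-growth per observation is
\[
 -shay-h^2a^2\{(\tfrac12-c)\sigma^2+c\bar\sigma^2\}+o_P(\delta^2).
\]
Optimizing as in \eqref{eq:rate} replaces $I^s$ by $2/(\sigma^2+\bar\sigma^2)$.
\end{proof}

If $\E\eps^{2r}<\infty$, the empirical central moments of an independent reference
sample of size $N$ have errors $O_P(N^{-1/2})$. At a fixed level they therefore
deliver the full ratio $\sqrt{g_r}$ once $N\Lambda(n)/n\to\infty$. No known
eighth-moment bound or calibration error budget is needed.

\section{Results for standard error laws}\label{sec:results}

Table~\ref{tab} divides the total width by the first-order benchmark
$2\sigma[2\{\Lambda(n)+L\}/n]^{1/2}$. For Gamma($a$), the Laguerre polynomials
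give $c_r^2=1/\binom{r+a-1}{r}$. For the uniform law on $[-1,1]$, the Legendre
polynomials give $c_r^2=2r+1$ for odd $r$. For the Laplace law with variance two,
$c_1^2=1/2$ and $\psi_3=(x^3-12x)/\sqrt{432}$, so $c_3^2=1/12$. Symmetric laws
have $c_r=0$ for even $r$.

\begin{table}[h]
\centering
\caption{Limiting width ratios with four known moments. The last column refers to
$\Lambda(n)\ll L\ll n$.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
 & & & & Envelope & Fixed $\alpha$ & Small $\alpha$\\
Law & $g_2$ & $g_3$ & $g_4$ & $\sqrt{g_2}$ & $\sqrt{g_4}$ &
$(\sqrt{g_3}+\sqrt{g_4})/2$\\
\midrule
Gaussian & 1 & 1 & 1 & 1 & 1 & 1\\
Laplace & 1 & $6/7$ & $6/7$ & 1 & 0.926 & 0.926\\
Uniform & 1 & $3/10$ & $3/10$ & 1 & 0.548 & 0.548\\
Gamma(2) & $3/5$ & $6/13$ & $30/77$ & 0.775 & 0.624 & 0.652\\
Exponential & $1/2$ & $1/3$ & $1/4$ & 0.707 & 0.500 & 0.539\\
\bottomrule
\end{tabular}
\end{table}

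\section{Discussion}

With four known moments, the ratio $\sqrt{g_2}$ is optimal exactly when
$c_3=c_4=0$. This includes the Gaussian law and all laws with infinite sixth
moment. Otherwise Theorem~\ref{thm:location} is a strict improvement, and the
table shows that skewness is not needed for a gain.

The ratio $\sqrt{g_2}$ itself does not require knowing the skewness and kurtosis
that appear in it. By the case $k=2$, the variance suffices at a fixed level. By
Proposition~\ref{prop:tail}, the variance and any loose bound on a moment of order
above four suffice whenever $L=o(n)$.

Misspecification is the main risk identified by \citet{zab}, who reports a
crossing rate of 0.84 when the variance is understated by 10\%. In
Corollary~\ref{cor:robust} only $\bar\sigma^2$ must be trusted, and at a fixed
level inflating it costs nothing to first order.

\section{Limitations}

Coverage is exact at every sample size and allows martingale dependence. The
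power and width statements are first-order limits in probability for i.i.d.\ data.
They do not control the constant cost of the mixture weights, and $\log\log n$
grows very slowly. We ran no simulations and claim no particular finite-sample
gain. Any finite part of the mixture remains valid. Averaging it with the earlier
e-process ensures rejection no later than that process would reject at level
$\alpha/2$.

The bounds in parts (b) hold at each law. The joint bounds in parts (c) average
over scales and use nearby laws, so they do not exclude a procedure tailored to
one error law. We give no converse when $\Fbar-\Sigma$ is singular and nonzero,
and we do not treat the boundary case $p=2k$.

\section{Extensions}

Proposition~\ref{prop:valid} and Lemma~\ref{lem:lower} use no moment structure.
They suggest similar two-constant laws for scale parameters and for general
overidentified estimating equations. Each case would need its own positive
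factors and least favorable laws, which we have not derived.

\section{Conclusion}

Under a moment null, discovering an effect and certifying it use different amounts
of information. Funding bets through alarms attains both amounts, and a switching
null shows that their costs add. With four known moments, the optimal width ratio
at a fixed level is $\sqrt{g_4}$.

\appendix
\section{Measurability}

The alarms and factors are jointly measurable in the data and $m$, and the
mixtures are countable. Hence $C_n$ has a measurable graph. We require the same of
the competitors in Theorem~\ref{thm:location}(c), which makes the integrand
measurable. Alarms can make $M_n(m)$ discontinuous in $m$, so $C_n$ need not be an
interval. Every uniform error in the proof of part (a) is bounded by a measurable
quantity free of $m$. The inclusion therefore holds on a measurable event whose
probability tends to one, and it holds for the convex hull of $C_n$ as well.

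\end{document}
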